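\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\title{Distributed MIS in Hypergraphs: Logarithmic Time for Constant Dimension,
Deterministic Polylogarithmic Time for Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A maximal independent set (MIS) of a graph can be found in $O(\log n)$ rounds with small messages. For hypergraphs, Kutten, Nanongkai, Pandurangan and Robinson [DISC 2014] gave randomized algorithms that take $O(\log^2 n)$ rounds in the LOCAL model. Their CONGEST algorithms take $O(\log^{(d+4)!+4}n)$ rounds for constant dimension $d$, and $\Delta^{\eps}\polylog n$ rounds for arbitrary dimension and maximum degree $\Delta$. Harris later lowered the exponent for constant dimension to $2^{d+3}+O(1)$.

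We improve these bounds in the server-client model, which is the main model of Kutten et al. For every constant dimension, we give a randomized $O(\log n)$-round CONGEST algorithm. It beats the earlier bound even in the LOCAL model and is optimal up to a factor $O(\log\log n)$. It also yields a randomized LOCAL algorithm for constant dimension that takes $O(\log\Delta)+\poly(\log\log n)$ rounds. For hypergraphs of arbitrary dimension with polynomially many hyperedges, we give a \emph{deterministic} $\polylog n$-round CONGEST algorithm. Kutten et al.\ had asked whether this running time is achievable with randomization.
\end{abstract}

\section{Introduction}

Many constraints in a network involve more than two nodes. For example, a client needs at least one of its servers to stay switched on. Switching off a maximal set of servers is then an instance of the \emph{hypergraph MIS} problem, which asks for an inclusion-maximal set of nodes that contains no hyperedge. Throughout, $n$ is the number of nodes, $m$ the number of hyperedges, and $\Delta$ the maximum number of hyperedges at a node. The \emph{dimension} is the size of a largest hyperedge.

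In dimension two the problem is well understood. The algorithms of Luby~\cite{Luby} and of Alon, Babai and Itai~\cite{ABI} take $O(\log n)$ rounds in the CONGEST model. Khoury and Schild~\cite{KS} recently showed that $\Omega(\log n/\log\log n)$ rounds are necessary, even for randomized LOCAL algorithms.

Kutten, Nanongkai, Pandurangan and Robinson~\cite{KNPR} began the distributed study of higher dimensions. Their main theorem gives randomized algorithms with three running times:
\begin{itemize}
\item $O(\log^2 n)$ in the LOCAL model;
\item $O(\log^{(d+4)!+4}n)$ in the CONGEST model for constant dimension $d$;
\item $O(\min\{\Delta^{\eps}\log^{(1/\eps)^{O(1/\eps)}}n,\sqrt n\})$ in the CONGEST model for any dimension.
\end{itemize}
They asked whether polylogarithmic time is possible in the CONGEST model for any dimension. Balliu, Brandt, Kuhn and Olivetti~\cite{BBKO} later pointed to the lack of a hypergraph algorithm as efficient and simple as Luby's.

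\subsection{Main Results}

Our CONGEST bounds are for the server-client representation of a hypergraph, with $m\le n^{O(1)}$ (cf.\ Section~\ref{sec:prelim}). The precise statement is Theorem~\ref{thm:mis}.

\paragraph{Constant dimension.}
For every constant $d$, we find an MIS in $O(\log n)$ CONGEST rounds with high probability. The best earlier bounds in terms of $n$ that we know of in the literature are $(\log n)^{2^{d+3}+O(1)}$ in the CONGEST model, due to Harris~\cite{Harris}, and $O(\log^2 n)$ in the LOCAL model~\cite{KNPR}. In our bound the dimension affects only the constant factor, which is $2^{d^{O(d)}}$. By~\cite{KS}, the bound is optimal up to a factor $O(\log\log n)$ in both models. In the LOCAL model we also obtain $O(\log\Delta)+\poly(\log\log n)$ rounds. This extends the bound known for graphs~\cite{Gha,RG} to every constant dimension.

\paragraph{Arbitrary dimension.}
We give a deterministic CONGEST algorithm that takes $\polylog n$ rounds whatever the dimension and the degree. This answers the question of~\cite{KNPR} in the server-client model, and shows that randomness is not needed. As a consequence, the restricted minimal dominating set problem of~\cite{KNPR} has a deterministic $\polylog n$-round CONGEST algorithm on standard graphs (cf.\ Section~\ref{sec:app}).

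\subsection{Technical Overview and Other Related Work}

The CONGEST algorithms with the above polylogarithmic factors~\cite{KNPR,Harris} are based on the marking algorithm of Beame and Luby~\cite{BL}. When a node joins the independent set, its hyperedges shrink, so large hyperedges keep turning into small ones. The analyses of Kelsen~\cite{Kelsen}, Bercea et al.~\cite{BGHS} and Harris~\cite{Harris} control this effect by concentration bounds for each hyperedge size. The logarithmic losses multiply from one size to the next. Neither of our algorithms uses concentration bounds.

Our algorithm for constant dimension starts from Ghaffari's algorithm for graphs~\cite{Gha}, in which a node lowers its marking probability when its neighborhood is crowded and raises it otherwise. We give such a probability to \emph{every subset of every hyperedge}. A subset whose probability is below one acts as a temporary extra hyperedge, and so it crowds its own subsets. The analysis uses a potential defined by recursion over supersets, which shrinks in expectation by a constant factor per round. For this it is important that larger sets recover their probability much faster than smaller ones. The LOCAL bound then follows by the shattering technique of Barenboim, Elkin, Pettie and Schneider~\cite{BEPS}.

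Our deterministic algorithm keeps a weighting of the hyperedges for each of $O(\log n)$ sampling rates. Each weighting has a concave quadratic value, which is at most the number of nodes. The weighting at one rate identifies nodes that can be sampled at that rate with few conflicts. We show that, for some rate, adding such a sample to the independent set raises the value at twice that rate by more than the conflicts cost. This can happen only polylogarithmically often.

The deterministic algorithm borrows three tools: the network decomposition of Rozho\v{n} and Ghaffari~\cite{RG}, the multiplicative update of Lee and Seung~\cite{LS}, and the distributed method of conditional expectations of Censor-Hillel, Parter and Schwartzman~\cite{CPS}. Its reductions to low diameter and to logarithmic dimension are deterministic versions of those in~\cite{KNPR}. The fractional covers by subsets that it uses resemble those of Talagrand~\cite{Tal}.

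Among other related results, Kuhn and Zheng~\cite{KZ} gave a randomized polylogarithmic CONGEST algorithm for \emph{linear} hypergraphs. In the deterministic LOCAL model, network decomposition gives $\tilde O(\log^2 n)$ rounds~\cite{GG}, and Balliu et al.~\cite{BBKO} gave algorithms that are faster when the degree and dimension are small.

\section{Preliminaries}\label{sec:prelim}

We use the models of~\cite{KNPR}. In the \emph{server-client} representation of a hypergraph $\cH$, the network has a server for each node and a client for each (nonempty) hyperedge. Server $v$ is linked to client $e$ if $v\in e$. In the \emph{vertex-centric} representation, the network is the \emph{server graph}, in which two nodes are adjacent if they share a hyperedge, and each node knows its hyperedges.

Communication is synchronous and local computation is free. Messages have $O(\log n)$ bits in the CONGEST model and are unbounded in the LOCAL model. In the LOCAL model the two representations simulate each other with constant overhead.

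As in~\cite{KNPR}, servers and clients have distinct identifiers from a range of size polynomial in $n$. In particular $m\le n^{O(1)}$. (For larger $m$, replace $n$ by $n+m$ in the message size and in the running times.) We assume that a bound $N$ with $n+m\le N\le n^{O(1)}$ is known to all. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$.

Our algorithms grow an independent set $I$. A node $v$ is \emph{decided} if $v\in I$ or if $I\cup\{v\}$ contains a hyperedge. A decided node stays decided, and $I$ is an MIS once all nodes are decided.

\section{Distributed Algorithms for Hypergraph MIS}

\begin{theorem}\label{thm:mis}
An MIS of a hypergraph with $n$ nodes and $n^{O(1)}$ hyperedges can be computed within the following bounds.
\begin{enumerate}
\item $O(\log n)$ rounds w.h.p.\ in the server-client CONGEST model, if the dimension is at most a constant $d$.
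\item $O(\log\Delta)+\poly(\log\log n)$ rounds w.h.p.\ in the LOCAL model, in either representation, if the dimension is at most a constant $d$ and the degree bound $\Delta$ is known.
\item $\polylog n$ rounds deterministically in the server-client CONGEST model, for any dimension.
\end{enumerate}
\end{theorem}

Parts 1 and 2 are proved in Sections~\ref{sec:const} and~\ref{sec:local}. Part 3 is proved in Sections~\ref{sec:decomp} and~\ref{sec:det}, which can be read independently of the first two.

\subsection{$O(\log n)$ Time in the CONGEST Model for Constant Dimension}\label{sec:const}

Let $d\ge2$. We use the constants $\theta=2^{-d-1}$, $\gamma=2^{-d-7}$, $\eps_d=2^{-d-11}$ and, for $j=d-1,\dots,1$,
\[
\eps_j=\eps_{j+1}^{2d+5},\qquad \eta_j=\eps_{j+1}^{2},\qquad \sigma_j=\eps_{j+1}^{2d+2}.
\]
A \emph{face} is a single node or a nonempty subset of a hyperedge. The letters $B,C,D,F$ denote faces in this subsection. A face is \emph{open} if it is not contained in $I$. The \emph{cap} $\kappa_D$ is $1/2$ if $|D|=1$, and $1$ otherwise.

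Each face $D$ has a probability $\rho_D$. Initially $I=\emptyset$, hyperedges have $\rho_D=0$, and all other faces have $\rho_D=\kappa_D$. An \emph{obstacle} is a face $C$ with $\rho_C<1$. We define the \emph{load} $\ell(B)$ of a face $B$ by
\[
\ell(B)=\sum_{\text{obstacles }C\supsetneq B}\pi(C|B),
\qquad\text{where}\qquad
\pi(C|B)=\prod_{D\subsetneq C,\ D\not\subseteq B}\rho_D .
\]
Splitting the product gives
\begin{equation}\label{eq:chain}
\pi(F|B)=\pi(C|B)\,\rho_C\,\pi(F|C)\qquad\text{for }B\subsetneq C\subsetneq F.
\end{equation}

\paragraph{Algorithm.} Repeat the following iteration.
\begin{enumerate}
\item An open face $B$ is \emph{heavy} if $\ell(B)>\theta$, and \emph{light} otherwise.
\item Each face $D$ tosses an independent coin. It is \emph{on} with probability $\rho_D$, and \emph{off} otherwise. A face is \emph{violated} if it is off and all its proper subfaces are on.
\item Every node outside $I$ that lies in no violated face joins $I$.
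\item Put $\hat\rho_D=\rho_D/2$ for heavy $D$, and $\hat\rho_D=\min\{\kappa_D,(1+\eta_{|D|})\rho_D\}$ for light $D$; hyperedges keep the value $0$. The new value of $\rho_D$ is $1$ if now $D\subseteq I$, and $\hat\rho_D$ otherwise.
\end{enumerate}
Decided nodes continue to take part. Below we fix the state at the start of an iteration, and a prime denotes a value at its end. Probabilities refer to the coins of this iteration.

\emph{Every face contained in $I'$ is on.} Otherwise a minimal off face inside $I'$ is violated. It is open, because faces inside $I$ are always on, so it contains a node that has just joined. This contradicts Step~3. Since hyperedges are always off, $I'$ is independent.

The algorithm is easy to implement. At the start, each client sends the list of its members to all of them. Each server then maintains $\rho_D$ for all subsets $D$ of its hyperedges, which lets it compute the load of every face that contains it. The member of $D$ with the smallest identifier classifies $D$ and tosses its coin. Each client collects these two bits for each of its at most $2^d$ subsets and forwards them to its members. It then relays which members joined $I$. So an iteration takes $O(1)$ rounds.

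\paragraph{Killing a face.}
A face $B$ is \emph{dead} if $I\cup B$ contains a hyperedge, and \emph{alive} otherwise. Thus a node is undecided exactly when it is open and alive. We say that $C\supsetneq B$ is \emph{good for $B$} if $C$ is a dead obstacle and no face $D\subsetneq C$ with $D\not\subseteq B$ is heavy.

\begin{lemma}\label{lem:kill}
Let $B$ be open and alive, and let $\mu=\sum_{C\text{ good for }B}\pi(C|B)$. Then $B$ dies in this iteration with probability at least $2^{-d-4}\mu/(1+\mu)$.
\end{lemma}
\begin{proof}
Assume $\mu>0$, and ignore faces with $\pi(C|B)=0$. Fix $b\in B\setminus I$ and condition throughout on $\{b\}$ being off, which has probability at least $1/2$. For good $C$, let $E_C$ be the event that all $D\subsetneq C$ with $D\not\subseteq B$ are on. Then $\Pr[E_C]=\pi(C|B)$. Let $S_C$ be the event that $E_C$ holds and no violated face meets $C\setminus(B\cup I)$. If $S_C$ holds, then $I'\cup B\supseteq I\cup C$, so $B$ dies.

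Suppose $E_C$ holds and a violated face $F$ meets $C\setminus(B\cup I)$. Then $b\notin F$, since $\{b\}$ is off. Hence $Y=F\cap C$ is an open proper subface of $C$ that is not contained in $B$. So $Y$ is light and on, and $F$ is an obstacle with $F\supsetneq Y$. The faces $D\subsetneq F$ with $D\not\subseteq Y$ are not contained in $C$, so their coins are unaffected by the conditioning. Thus $F$ is violated with conditional probability at most $\pi(F|Y)$. The sum over $F$ is at most $\ell(Y)\le\theta$ for each $Y$. Therefore $\Pr[S_C\mid E_C]\ge1-2^d\theta=1/2$.

Next we bound $\sum_F\Pr[E_F\mid E_C]$, where $F$ ranges over the good faces. There are at most $2^d$ faces $F\subseteq C$. For every other $F$ we have $\Pr[E_F\mid E_C]\le\pi(F|Y)$, where $Y=F\cap C\supseteq B$. Those with $Y=B$ contribute at most $\mu$. If $Y\ne B$, then $Y$ is light because $F$ is good, so each such $Y$ contributes at most $\theta$. The total is at most $2^d+\mu+1/2\le2^{d+1}(1+\mu)$.

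Let $Z$ count the events $S_C$ that occur. We have shown that $\E Z\ge\mu/2$ and $\E Z^2\le2^{d+1}\mu(1+\mu)$. Hence $\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge2^{-d-3}\mu/(1+\mu)$. Removing the conditioning on $b$ costs at most a factor two.
\qed\end{proof}

\paragraph{The potential.}
Let $a(C)=\eps_{|C|}^{1+2|C\cap I|}$. Going from larger faces to smaller ones, define
\[
\Phi(B)=\sum_{\text{obstacles }C\supsetneq B}\pi(C|B)\,a(C)\,g(C),
\qquad
g(B)=\begin{cases}
1/2&\text{if $B$ is dead,}\\[2pt]
\bigl((1+\Phi(B))\,\rho_B^{-\sigma_{|B|}}\bigr)^{\gamma}&\text{if $B$ is alive.}
\end{cases}
\]
An alive face is not a hyperedge, so it has $|B|<d$, $\rho_B>0$ and $g(B)\ge1$. An obstacle $C$ is open, so $a(C)g(C)\ge\eps_{|C|}^{2d-1}/2$. Since $\theta/2\ge\eps_d$, it follows that
\begin{equation}\label{eq:heavy}
\Phi(B)\ge\eps_{|B|+1}^{2d}\qquad\text{for every heavy }B.
\end{equation}
Let $\cF_B$ denote the outcomes of the coins of all faces contained in $B$.

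\begin{lemma}\label{lem:drift}
Let $B$ be open and alive, and let $j=|B|$.
\begin{enumerate}
\item[(i)] $\E[g'(B)\mid\cF_B]\le2g(B)$.
\item[(ii)] If $\hat\rho_B<\kappa_B$, then $\E\,g'(B)\le(1-4\eps_j)g(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $j$, so assume the lemma for all larger faces. Note that (i) also holds for dead faces, since they stay dead.

\emph{Step 1: one term of $\Phi'(B)$.}
Fix a face $C\supsetneq B$, which is necessarily open. Put $k=|C|$ and $\omega(C)=\pi(C|B)a(C)g(C)$. Let $Z_C$ be the contribution of $C$ to $\Phi'(B)$, and let $J=C\cap I'$. Then $Z_C=0$ if $\hat\rho_C=1$ or $J=C$. Replacing $\rho$ by $\hat\rho$ increases a product over distinct open proper subfaces of $C$ by a factor of at most $(1+\eps_k^2)^{2^d}\le1+\eps_k$.

Let $h=1/2$ if some $D\subsetneq C$ with $D\not\subseteq B$ is heavy, and let $h=1$ otherwise. If $J=C\cap I$, then
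\[
Z_C\le h(1+\eps_k)\,\pi(C|B)\,a(C)\,g'(C).
\]
For each other value $J\subsetneq C$ we have $a'(C)\le\eps_k^2a(C)$, and so
\[
Z_C\le(1+\eps_k)\,\eps_k^2\,a(C)\,g'(C)\prod_{D\subsetneq C,\ D\not\subseteq B,\ D\not\subseteq J}\rho_D .
\]
This value of $J$ can occur only if all $D\subseteq J$ with $D\not\subseteq B$ are on. That event is determined by $\cF_C$ and is independent of $\cF_B$. Its probability is the product of exactly those factors of $\pi(C|B)$ that are missing above. We apply (i) to $C$, sum over the at most $2^d$ values of $J$, and use $2^{d+1}\eps_k\le1$. This gives
\begin{equation}\label{eq:term}
\E[Z_C\mid\cF_B]\le(1+\eps_k)\Bigl(h\,\frac{\E[g'(C)\mid\cF_B]}{g(C)}+\eps_k\Bigr)\omega(C)\le3\omega(C).
\end{equation}

\emph{Step 2: summing the terms.}
Suppose $C$ is not an obstacle, so $\rho_C=1$. Then $Z_C=0$ unless $C$ is heavy. For heavy $C$, \eqref{eq:heavy} gives $g(C)\le1+\Phi(C)\le2\eps_{k+1}^{-2d}\Phi(C)$. Using $a(C)\le\eps_k$ and~\eqref{eq:chain}, we get
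\[
3\omega(C)\le6\eps_{k+1}^5\,\pi(C|B)\Phi(C)=6\eps_{k+1}^5\sum_{\text{obstacles }F\supsetneq C}\omega(F).
\]
Each $F$ appears for at most $2^d$ faces $C$, and $6\cdot2^d\eps_{k+1}^5\le\eps_{|F|}$. So, even given $\cF_B$, the non-obstacles together contribute at most $\sum_{\text{obstacles }F\supsetneq B}\eps_{|F|}\omega(F)$ in expectation. With~\eqref{eq:term}, this already shows that
\begin{equation}\label{eq:crude}
\E[\Phi'(B)\mid\cF_B]\le4\Phi(B).
\end{equation}

Now let $C$ be an obstacle with $\hat\rho_C<1$, and take expectations in~\eqref{eq:term}. The ratio $\E Z_C/\omega(C)$, when $\omega(C)>0$, is at most
\begin{itemize}
\item $(1+\eps_k)(1-3\eps_k)\le1-2\eps_k$ if $C$ is alive, by (ii);
\item $(1+\eps_k)(1/2+\eps_k)\le1-2\eps_k$ if $C$ is dead and not good for $B$;
\item $(1+\eps_k)^2\le(1-2\eps_k)+1$ if $C$ is good for $B$.
\end{itemize}
Write $\eps=\eps_{j+1}$, $\Phi=\Phi(B)$ and $\varphi=\sum_{C\text{ good for }B}\omega(C)$. Adding the contribution of the non-obstacles, we obtain
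\begin{equation}\label{eq:sharp}
\E\,\Phi'(B)\le(1-\eps)\Phi+\varphi .
\end{equation}
With $\mu$ as in Lemma~\ref{lem:kill} we have $\varphi\le\min\{\mu,\Phi\}$. Hence $\varphi/(1+\Phi)\le\mu/(1+\mu)$.

\emph{Step 3: from $\Phi$ to $g$.}
Put $s=(\rho_B/\hat\rho_B)^{\sigma_j}\le2$ and $X=s(1+\Phi'(B))/(1+\Phi)$. If $B$ stays alive, then $\rho'_B\ge\hat\rho_B$ gives $g'(B)/g(B)\le X^\gamma\le1+\gamma(X-1)$. If $B$ dies, then $g'(B)/g(B)\le1/2$. In both cases
\begin{equation}\label{eq:ratio}
g'(B)/g(B)\le1+\gamma(X-1)-\tfrac14\one[B\text{ dies}].
\end{equation}
By~\eqref{eq:crude} we have $\E[X\mid\cF_B]\le8$, which proves (i).

Let $\lambda=s\bigl(1-\eps\Phi/(1+\Phi)\bigr)$. By~\eqref{eq:sharp}, $\E X\le\lambda+2\mu/(1+\mu)$. By Lemma~\ref{lem:kill} and the choice of $\gamma$, we have $\frac14\Pr[B\text{ dies}]\ge2\gamma\mu/(1+\mu)$. Therefore
\begin{equation}\label{eq:final}
\E\bigl[1+\gamma(X-1)-\tfrac14\one[B\text{ dies}]\bigr]\le1-\gamma(1-\lambda).
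\end{equation}
If $B$ is heavy, then~\eqref{eq:heavy} gives $\lambda\le(1+\sigma_j)(1-\eps^{2d+1}/2)\le1-\eps^{2d+2}$. If $B$ is light and $\hat\rho_B<\kappa_B$, then $\lambda\le(1+\eta_j)^{-\sigma_j}\le1-\sigma_j\eta_j/2=1-\eps^{2d+4}/2$. Since $\gamma\ge16\eps$, in both cases $\gamma(1-\lambda)\ge4\eps^{2d+5}=4\eps_j$. This proves (ii).
\qed\end{proof}

For a node $v$, let $\Psi(v)=g(\{v\})$ if $v$ is undecided, and $\Psi(v)=0$ otherwise.

\begin{lemma}\label{lem:node}
$\E\,\Psi'(v)\le(1-4\eps_1)\Psi(v)$ for every node $v$.
\end{lemma}
\begin{proof}
We may assume that $v$ is undecided. Let $B=\{v\}$. If $\hat\rho_B<1/2$, apply Lemma~\ref{lem:drift}(ii). Otherwise $B$ is light and $1/4\le\rho_B\le\hat\rho_B$. Given that $B$ is on, an obstacle $F\supsetneq B$ is violated with probability at most $\pi(F|B)$. So $v$ joins $I$ with probability at least $\rho_B(1-\theta)\ge1/8$.

If $v$ joins, then $\Psi'(v)=0$ while the right side of~\eqref{eq:ratio} exceeds $1/4$. So $\Psi'(v)/\Psi(v)$ is always at most that right side minus $\frac14\one[v\text{ joins}]$. Inequality~\eqref{eq:final} holds with $\lambda\le1$. Hence $\E\,\Psi'(v)\le(1-1/32)\Psi(v)$.
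\qed\end{proof}

Initially $\Psi(v)\le2(1+\Delta)$, and an undecided node always has $\Psi(v)\ge1$. So $v$ is undecided after $t$ iterations with probability at most
\[
q_t=2(1+\Delta)(1-4\eps_1)^t .
\]
Taking $t=O(\eps_1^{-1}\log n)$ and a union bound over the nodes proves Part~1 of Theorem~\ref{thm:mis}.

\subsection{$O(\log\Delta)+\poly(\log\log n)$ Time in the LOCAL Model for Constant Dimension}\label{sec:local}

We use two known results about graphs in the LOCAL model.
\begin{enumerate}
\item[(a)] An MIS of a graph of maximum degree $\Delta'$ can be found w.h.p.\ in $O(\log\Delta')+\poly(\log\log n)$ rounds~\cite{Gha,RG}; see also~\cite{GHMN}.
\item[(b)] A graph with at most $s$ nodes and $b$-bit identifiers can be partitioned into parts of weak diameter $O(\log^2 s)$, colored with $O(\log s)$ colors so that adjacent parts differ in color. This takes $O(\log^5s+\log^4s\log^*b)$ deterministic rounds~\cite[Theorem~4.1]{GGR}.
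\end{enumerate}
Distances below are in the server graph, whose degree is at most $\Delta_0=d\Delta$.

Given the state at the start of an iteration, $\Psi'(v)$ is determined by which nodes within distance $2$ of $v$ join $I$. So it depends only on the coins of faces that lie within distance $3$ of $v$. Let $S$ be a set of nodes at pairwise distance at least $7$. Given the state, the variables $\Psi'(v)$ for $v\in S$ are independent. By Lemma~\ref{lem:node}, the expectation of $\prod_{v\in S}\Psi(v)$ shrinks by a factor $(1-4\eps_1)^{|S|}$ in each iteration. Hence all of $S$ is undecided after $t$ iterations with probability at most $q_t^{|S|}$.

Call two nodes \emph{close} if their distance is at most $13$, and let $s=\lceil\log_2N\rceil$. At most $n(4\Delta_0^{14})^s$ sets of $s$ nodes are connected under closeness. We run $t=O(\log\Delta_0)$ iterations, so that $4\Delta_0^{14}q_t\le2^{-c-1}$. Then, with probability at least $1-n^{-c}$, no such set consists of undecided nodes at pairwise distance at least $7$.

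Use (a) to find a maximal set of undecided nodes at pairwise distance at least $7$, called \emph{centers}. This is an MIS problem on a graph of degree $\Delta_0^{O(1)}$. Assign each undecided node to a center within distance $6$. Undecided nodes that share a hyperedge have equal or close centers. W.h.p.\ each component of the closeness graph on the centers has fewer than $s$ nodes.

Apply (b) to these components, and process the colors in turn. Each part of the current color gathers its assigned nodes, their hyperedges, and the restriction of $I$ to those hyperedges. It then extends $I$ greedily. No hyperedge contains assigned nodes of two parts of the same color, so $I$ stays independent. After $\poly(\log\log n)$ rounds all nodes are decided. This proves Part~2.

\subsection{Reduction to Low Diameter and Logarithmic Dimension}\label{sec:decomp}

We turn to Part~3. Let $r$ be the least power of two with $r\ge8$ and $2^r\ge8N^2$. Then $r=O(\log n)$ and $N2^{-r}\le1/(4r)$. Let $\xi=2^{-5r^2}$.

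We apply the following case of the decomposition theorem of Rozho\v{n} and Ghaffari~\cite[Theorem~2.12]{RG} to the server-client network. In $\polylog n$ deterministic CONGEST rounds, the network can be partitioned into clusters, colored with $O(\log n)$ colors, so that clusters of the same color are at distance at least $3$. Each cluster is connected by a Steiner tree of depth $\polylog n$, and each link lies in $\polylog n$ of these trees.

Thus a hyperedge has members in at most one cluster of each color. Moreover, all clusters can simultaneously broadcast or add up $\polylog n$-bit numbers in $\polylog n$ rounds.

We will need to mark servers $2r$-wise independently with probability $2^{-k}$, for some $k=O(\log n)$. For this, take a uniformly random polynomial of degree less than $2r$ over $\mathrm{GF}(2^b)$, where $b=O(\log n)$ is at least $k$ and at least the length of an identifier. Mark a server if the value at its identifier begins with $k$ zero bits. The $O(r^2)$ bits that describe the polynomial are the \emph{seed}.

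\begin{lemma}[cf.~\cite{CPS}]\label{lem:seed}
Let $X=\sum_vX_v$ be a sum over the servers of a cluster, where $X_v$ is a function of the seed that is known to $v$ and satisfies $|X_v|\le2^{O(r^2)}$. In $\polylog n$ deterministic rounds the cluster can agree on a seed with $X\ge\E X-\xi$.
\end{lemma}
\begin{proof}
Fix the bits of the seed one at a time. For both values of the next bit, each server computes the conditional expectation of its term. The cluster adds these up and keeps the value with the larger sum. With $O(r^2)$ bits of precision, the total loss over all bits is at most $\xi$.
\qed\end{proof}

The next lemma is the core of Part~3. We prove it in Section~\ref{sec:det}.

\begin{lemma}\label{lem:half}
Let $W$ be a nonempty set of servers in one cluster. Consider a hypergraph on $W$ whose hyperedges are nonempty and have size at most $r$, each held by its own client that is linked to all its members. In $\polylog n$ deterministic rounds we can find an independent set that decides at least half of $W$.
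\end{lemma}

\begin{proof}[of Theorem~\ref{thm:mis}, Part 3]
We process the colors in turn, and the clusters of one color in parallel. These do not interfere, since no hyperedge meets two of them. Let $U\ne\emptyset$ be the set of undecided servers of a cluster. Its \emph{residual hyperedges} are the sets $e\setminus I$ for the hyperedges $e\subseteq I\cup U$. For $A\subseteq U$, the set $I\cup A$ is independent exactly when $A$ contains no residual hyperedge.

Mark each node of $U$ with probability $1/2$, and let $W$ be the marked set. Let $Y$ count the residual hyperedges of size more than $r$ whose $r$ smallest members are all marked. Each such client tells these $r$ identifiers to its smallest member, so Lemma~\ref{lem:seed} applies to $X=|W|-NY$. Since $\E X\ge|U|/2-N^22^{-r}\ge|U|/2-1/8$, we find a seed with $X\ge|U|/4>0$. For this seed $Y=0$ and $|W|\ge|U|/4$.

So all residual hyperedges inside $W$ have size at most $r$. Apply Lemma~\ref{lem:half} to them and add the result to $I$. This decides at least $|U|/8$ nodes. After $O(\log n)$ repetitions the whole cluster is decided.
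\qed\end{proof}

\subsection{Deterministic $\polylog n$ Time in the CONGEST Model}\label{sec:det}

We now prove Lemma~\ref{lem:half}. Let $w=|W|$, and let $I\subseteq W$ be the independent set under construction, initially empty. When nodes join $I$, we remove them from all hyperedges. We never discard or merge hyperedges, so the current hyperedges form a multiset of at most $N$ nonempty sets. Each server knows the current members of its hyperedges. Below, $B$ ranges over nonempty subsets of $W\setminus I$, and $\min B$ is the member with the smallest identifier.

A \emph{weighting} $z$ assigns a number $z_e\ge0$ to each hyperedge. The client $e$ and its members know $z_e$. Write $|z|=\sum_ez_e$, $z(B)=\sum_{e\supseteq B}z_e$ and $z(v)=z(\{v\})$. Every member of $B$ can compute $z(B)$. For a \emph{rate} $p$, define
\[
\cE_p(z)=\sum_Bp^{1-|B|}z(B)^2,\qquad \val_p(z)=2|z|-\cE_p(z).
\]
We use the rates $p_i=2^{-i}$ for $2\le i\le r$. By the Cauchy--Schwarz inequality, $|z|\le\sum_vz(v)\le\sqrt{w\,\cE_p(z)}$. Consequently,
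\begin{equation}\label{eq:bounded}
\val_p(z)\le w,\qquad\text{and}\qquad \cE_p(z)\le6w\ \text{ whenever }\val_p(z)\ge-1 .
\end{equation}
Adding nodes to $I$ only removes terms from $\cE_p(z)$, so it never lowers a value.

We call $z$ \emph{balanced} at rate $p$ if every hyperedge $e$ satisfies
\begin{equation}\label{eq:balanced}
z_e\le p^{|e|-1}\qquad\text{and}\qquad\sum_{B\subseteq e}p^{1-|B|}z(B)\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:balance}
Given a rate $p=p_i$ and a weighting $z$ with entries at most $2^{r^2}$, in $\polylog n$ rounds we can compute a balanced weighting $\bar z$ with $\val_p(\bar z)\ge\val_p(z)-9r^2\xi$.
\end{lemma}
\begin{proof}
We have $\cE_p(z)=z^{\top}Mz$, where $M_{ef}=\sum_{B\subseteq e\cap f}p^{1-|B|}$. The matrix $M$ is symmetric, positive semidefinite and entrywise nonnegative. The sum in~\eqref{eq:balanced} is $(Mz)_e$. A client $e$ can learn it by receiving one number from each member $v$, namely the part of the sum with $\min B=v$.

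Let $T=8r^2$. To \emph{round} a weighting is to raise each entry to the least positive multiple of $2^{-T}$ that is not below it. Since $M_{ef}\le2^{r^2+r}$, rounding a weighting with entries at most $2^{r^2}$ lowers its value by at most $2^{3r^2}2^{-T}=\xi$.

Let $z^0$ be the rounding of $z$. Given $z^t$, put $x_e=z^t_e/(Mz^t)_e$, and let $z^{t+1}$ be the rounding of $x$. This is the update of~\cite{LS}. We output $\bar z=\frac1T\sum_{t=1}^Tz^t$. All numbers sent have $O(r^2)$ bits.

For any weighting $u$, the inequality $2u_eu_f\le u_e^2z^t_f/z^t_e+u_f^2z^t_e/z^t_f$ gives
\[
\val_p(u)\ge\sum_e\bigl(2u_e-u_e^2(Mz^t)_e/z^t_e\bigr).
\]
Equality holds at $u=z^t$, and the right side is largest at $u=x$. So $\val_p(x)\ge\val_p(z^t)$. Also $x_e\le1/M_{ee}\le p^{|e|-1}$, and the last number is a multiple of $2^{-T}$. Hence $z^t_e\le p^{|e|-1}\le1$ for all $t\ge1$, which gives the first condition in~\eqref{eq:balanced}. Since $\val_p$ is concave, $\val_p(\bar z)\ge\val_p(z)-(T+1)\xi$.

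Finally, $(Mz^t)_e\ge z^t_e/z^{t+1}_e$. By the inequality of arithmetic and geometric means,
\[
(M\bar z)_e\ge\Bigl(\prod_{t=1}^T(Mz^t)_e\Bigr)^{1/T}\ge\bigl(z^1_e/z^{T+1}_e\bigr)^{1/T}\ge\bigl(2^{-T}\bigr)^{1/T}=\tfrac12 ,
\]
which is the second condition.
\qed\end{proof}

The next two lemmas concern a set $L\subseteq W\setminus I$ and a random subset $S\subseteq L$ that contains each node of $L$ with probability $q$, $2r$-wise independently. The first bounds the conflicts inside $S$. The second measures what is gained by adding $S$ to $I$. Put
\[
\tau=1/(4r),\qquad\delta=2^{-15}r^{-7}.
\]

\begin{lemma}\label{lem:conflict}
Let $z$ be balanced at rate $p$, with $\cE_p(z)\le6w$ and $z(v)\le\tau$ for all $v\in L$. Let $q=\delta p$. Call $B$ \emph{dangerous} if $|B|\ge2$ and $p^{1-|B|}z(B)\ge(2r)^{-|B|}$. Then every hyperedge contained in $L$ contains a dangerous set. The number $Y$ of dangerous subsets of $S$ satisfies $\E Y\le96r^4\delta^2pw$.
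\end{lemma}
\begin{proof}
Let $e\subseteq L$. Single nodes contribute at most $r\tau=1/4$ to the sum in~\eqref{eq:balanced}. If $e$ contained no dangerous set, the larger subsets would contribute at most $\sum_{k\ge2}\binom rk(2r)^{-k}\le\sum_{k\ge2}2^{-k}/k!<1/4$. This would contradict~\eqref{eq:balanced}. Moreover,
\[
\E Y\le\sum_{|B|\ge2}(\delta p)^{|B|}(2r)^{2|B|}\bigl(p^{1-|B|}z(B)\bigr)^2\le(4r^2\delta)^2\,p\,\cE_p(z)\le96r^4\delta^2pw ,
\]
where we used $4r^2\delta\le1$.
\qed\end{proof}

\begin{lemma}\label{lem:gain}
Let $z$ be any weighting, let $p\le1/4$, and let $q=\delta p/2$. Put $s_v=1/2$ if $v\in S$, and $s_v=p/(1+p)$ otherwise. Define
\[
\tilde z_e=z_e\prod_{v\in e}\frac{s_v}{\E s_v},\qquad
V=2|\tilde z|-\sum_Bp^{1-|B\setminus S|}\,\tilde z(B)^2 .
\]
\begin{enumerate}
\item[(i)] $\E V\ge\val_p(z)+\frac\delta9\sum_{v\in L}z(v)^2$.
\item[(ii)] Suppose $Q\subseteq S$ meets every hyperedge contained in $S$. Let $z'_e=0$ if $e$ meets $Q$, and $z'_e=\tilde z_e$ otherwise. After $S\setminus Q$ is added to $I$, we have $\val_p(z')\ge V-|Q|/p$.
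\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\E|\tilde z|=|z|$. Expanding the squares shows that the sum in $V$ equals
\[
p\sum_{e,f}\tilde z_e\tilde z_f\Bigl(\prod_{v\in e\cap f}\frac1{s_v}-1\Bigr).
\]
Each term involves at most $2r$ nodes, so we may treat the marks as independent. Define $\bar p_v$ by $1+1/\bar p_v=1/\E s_v$. Then
\[
\E\Bigl[\tilde z_e\tilde z_f\prod_{v\in e\cap f}\frac1{s_v}\Bigr]=z_ez_f\prod_{v\in e\cap f}\Bigl(1+\frac1{\bar p_v}\Bigr),
\qquad
\E[\tilde z_e\tilde z_f]=z_ez_f\prod_{v\in e\cap f}\frac{\E s_v^2}{(\E s_v)^2}\ge z_ez_f .
\]
It follows that
\[
\E V\ge2|z|-p\sum_Bz(B)^2\prod_{v\in B}\frac1{\bar p_v}.
\]
For $v\notin L$ we have $\bar p_v=p$. For $v\in L$ we have $\E s_v\ge p/(1+p)+q/4$. The map $s\mapsto s/(1-s)$ has derivative at least one, so $\bar p_v\ge p+q/4=(1+\delta/8)p$. Thus no term of the last sum, multiplied by $p$, exceeds the corresponding term of $\cE_p(z)$. For $B=\{v\}$ with $v\in L$, it is smaller by at least $\frac\delta9z(v)^2$.

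(ii) We have $|z'|\ge|\tilde z|-\sum_{v\in Q}\tilde z(v)$. Consider a set $B$ that contributes to $\cE_p(z')$ after the addition. It avoids $S\setminus Q$, which is now in $I$. It also avoids $Q$, since otherwise $z'(B)=0$. So its term is at most the term of $B$ in the sum in $V$. That sum also contains the terms $p\tilde z(v)^2$ for $v\in Q$. Hence
\[
\val_p(z')\ge V-\sum_{v\in Q}\bigl(2\tilde z(v)-p\tilde z(v)^2\bigr)\ge V-|Q|/p ,
\]
because $2x-px^2\le1/p$ for all $x$.
\qed\end{proof}

\paragraph{Algorithm.}
We keep a weighting $z^{(i)}$ for each rate $p_i$, initially zero. While more than $w/2$ nodes are undecided, we perform the following phase.
\begin{enumerate}
\item Balance every $z^{(i)}$ at rate $p_i$, using Lemma~\ref{lem:balance}.
\item Each undecided node $v$ finds the least $i$ with $z^{(i)}(v)\le\tau$. The cluster picks the most frequent such $i$. Let $L$ be the set of undecided nodes that found it.
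\item Let $S\subseteq L$ be sampled with probability $q=\delta p_i$, as a function of the seed. Let $Y$ be as in Lemma~\ref{lem:conflict}, for $z^{(i)}$ and $p_i$. If $i=2$, put $X=|S|-Y$. If $i>2$, put $X=V-Y/p_{i-1}$, where $V$ is as in Lemma~\ref{lem:gain}, for $z^{(i-1)}$ and $p_{i-1}$. Fix a seed with $X\ge\E X-\xi$.
\item Let $Q=\{\min B: B\subseteq S\text{ is dangerous}\}$, and add $S\setminus Q$ to $I$. If $i>2$, replace $z^{(i-1)}$ by the weighting $z'$ of Lemma~\ref{lem:gain}.
\end{enumerate}

The index in Step~2 exists. Indeed, all hyperedges at an undecided node $v$ have size at least two, so~\eqref{eq:balanced} gives $z^{(r)}(v)\le N2^{-r}\le\tau$. Hence $|L|\ge w/(2r)$.

Lemma~\ref{lem:seed} applies in Step~3. Each client tells its members which of them are in $L$. Each term of $X$ is indexed by a hyperedge or by a set of nodes, and the smallest member of that hyperedge or set knows the term as a function of the seed.

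In Step~4 each server can tell whether it is in $Q$, and $|Q|\le Y$. The set $I$ stays independent by Lemma~\ref{lem:conflict}. Since $s_v/\E s_v\le1/p_{i-1}\le2^r$, the new weights are at most $2^{r^2}$, as Lemma~\ref{lem:balance} requires. So a phase takes $\polylog n$ rounds.

\begin{proof}[of Lemma~\ref{lem:half}]
It remains to bound the number of phases. Consider
\[
P=|I|+\sum_{i=2}^r\val_{p_i}(z^{(i)}).
\]
It starts at zero and never exceeds $rw$, by~\eqref{eq:bounded}. Suppose that all values are at least $-1$ after Step~1 of a phase. Then $\cE_{p_i}(z^{(i)})\le6w$, so Lemma~\ref{lem:conflict} bounds $\E Y$.

If $i=2$, then $|I|$ grows by at least $X$, and
\[
\E X\ge\frac{\delta w}4\Bigl(\frac1{2r}-96r^4\delta\Bigr)\ge\frac{\delta w}{16r}.
\]
If $i>2$, then every $v\in L$ has $z^{(i-1)}(v)>\tau$, by the minimality of $i$. Since $p_{i-1}=2p_i$, Lemmas~\ref{lem:conflict} and~\ref{lem:gain}(i) give
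\[
\E X-\val_{p_{i-1}}(z^{(i-1)})\ge\frac\delta9\cdot\frac{\tau^2w}{2r}-48r^4\delta^2w
=\frac{\delta w}{r^3}\Bigl(\frac1{288}-\frac{48}{2^{15}}\Bigr)\ge\frac{\delta w}{576r^3}.
\]
By Lemma~\ref{lem:gain}(ii), the new value at rate $p_{i-1}$ is at least $X$.

So in each phase one term of $P$ grows by at least $2^{-25}r^{-10}w$ and no term falls, apart from the errors in Lemmas~\ref{lem:seed} and~\ref{lem:balance}. These errors total at most $10r^3\xi$ per phase, which is less than half of the gain. Over $2^{27}r^{11}$ phases they total less than one. By induction, throughout that many phases all values stay at least $-1$ and each phase raises $P$ by at least $2^{-26}r^{-10}w$. Since $P\le rw$, the algorithm stops within $2^{26}r^{11}=O(\log^{11}n)$ phases.
\qed\end{proof}

This completes the proof of Theorem~\ref{thm:mis}.

\section{Applications to Standard Graph Problems}\label{sec:app}

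In the \emph{restricted minimal dominating set} (RMDS) problem~\cite{KNPR}, we are given a graph and a dominating set $R$. The goal is a minimal dominating set contained in $R$.

\begin{corollary}
RMDS can be solved deterministically in $\polylog n$ rounds of the CONGEST model on every $n$-node graph.
\end{corollary}
\begin{proof}
We use the reduction of~\cite[Section~4.1]{KNPR}. Form a hypergraph on $R$ with one hyperedge for each node $u$, consisting of the members of $R$ that are equal or adjacent to $u$. The complement in $R$ of an MIS is a minimal dominating set. Each node simulates its own client and, if it is in $R$, its own server. Each graph edge then carries at most two server-client links. Now apply Part~3 of Theorem~\ref{thm:mis}.
\qed\end{proof}

The algorithm of~\cite[Section~4.2]{KNPR} for balanced minimal dominating sets consists of an $O(D)$-round randomized marking stage, where $D$ is the diameter, and one call to RMDS. Its running time therefore drops to $O(D)+\polylog n$.

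\section{Concluding Remarks and Open Problems}

For every constant dimension, the randomized complexity of hypergraph MIS lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, in the LOCAL model and in the server-client CONGEST model. Our constant factor grows very quickly with $d$, and for unbounded dimension we do not improve the $O(\log^2n)$ LOCAL bound of~\cite{KNPR}. Is $\poly(d)\log n$ possible?

We have not optimized the exponent in the deterministic bound, and it is large. That algorithm also relies on free local computation, since a server enumerates quasi-polynomially many seeds.

Finally, both CONGEST algorithms send a separate message for each hyperedge. In the vertex-centric representation many hyperedges can share one link, so our CONGEST bounds do not carry over directly. It would be interesting to match them there.

\end{document}
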